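\documentclass[11pt,a4paper]{amsart}
\usepackage{amsmath,amssymb}
\usepackage{geometry}
\numberwithin{equation}{section}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathbb T}
\newcommand{\e}{\epsilon}
\newcommand{\pa}{\partial}
\newcommand{\step}[1]{\smallskip\noindent{\bf\em Step #1:}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title[Global convergence without consensus]{Consensus-based optimization with porous medium diffusion:\\ global convergence without consensus}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the porous medium version of the mean-field equation of consensus-based optimization, which Carrillo, Choi, Totzeck and Tse proposed with the expectation that it concentrates at a point. We prove that it never does when the exponent $p>1$ and the dimension $d$ satisfy $pd>2$. For every cost function, the swarm keeps a bounded diameter and fills a ball of fixed radius. This makes the model a global optimizer. If the convex hulls of the sublevel sets of a continuous cost function exceed those sets by a distance less than $\kappa R$, where $R$ is an explicit length and $\kappa=\kappa(d,p)\in(0,1]$, then the swarm travels to the global minimizer and stays there. The minimizer may lie arbitrarily far outside the initial support. The criterion fails for every $\kappa>1$, and our constant tends to $1$ as $d\to\infty$.
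\end{abstract}

\maketitle

\section{Introduction}

Swarm methods search for the minimum of a function by letting a population of agents share the values they observe. Consensus-based optimization (CBO), introduced in \cite{PTTM}, is one of the few such methods with a mathematical theory. Given a cost function $f\colon\R^d\to\R$ and a parameter $\alpha>0$, agents distributed according to $\rho$ drift towards the consensus point
\[
m_f[\rho]=\int x\,d\eta^\alpha,\qquad \eta^\alpha=\frac{e^{-\alpha f}\rho}{\int e^{-\alpha f}d\rho},
\]
and diffuse at a rate that grows with their distance from it. In the mean-field description their law solves the case $p=1$ of
\begin{equation}\label{eq:main}
\pa_t\rho_t=\lambda\nabla\cdot\big((x-m_t)\rho_t\big)+\frac{\sigma^2}{2}\Delta\big(|x-m_t|^2\rho_t^p\big),\qquad m_t=m_f[\rho_t],
\end{equation}
where $\lambda,\sigma>0$. We write $x_*$ for the global minimizer of $f$ and $\underline f=f(x_*)$.

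The analysis of the case $p=1$ was begun by Carrillo, Choi, Totzeck and Tse \cite{CCTT}, who obtained consensus under conditions linking the parameters to the initial datum. Fornasier, Klock and Riedl \cite{FKR} showed that any prescribed accuracy is reached in finite time if $2\lambda>d\sigma^2$, $x_*\in\supp\rho_0$, and $\alpha$ is large depending on $\rho_0$. The condition on the support was removed in \cite{FS,Sun} by proving that the support becomes all of $\R^d$ at once. Every Dirac mass is stationary for this model, and premature collapse is observed in practice. Variants with nondegenerate noise avoid collapse and converge on an infinite time horizon \cite{HKS,FHKM}. These global convergence results share one mechanism. The law charges every neighborhood of $x_*$ at all positive times, and a large $\alpha$ picks out this mass, however small it is. They leave open whether a swarm can find a minimizer that it does not already cover.

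The case $p>1$ of \eqref{eq:main} was proposed in \cite[Section~5]{CCTT} in order to keep the support compact, so it is the natural model in which to ask this question.\footnote{The drift in the porous medium equation of \cite{CCTT} is printed with the opposite sign. We use the attracting sign, which is that of the linear model, the pseudo-inverse equation and the particle schemes there.} A formal computation at the free boundary led the authors to expect concentration at a point. Their simulations with $p=2$, in dimensions one and two, showed faster concentration than for $p=1$. We know of no rigorous result on this model.

The starting point of this paper is an explicit solution. Put
\[
n=d(p-1),\qquad q=2-\frac2p .
\]
The flux $\lambda x\bar\rho+\frac{\sigma^2}2\nabla(|x|^2\bar\rho^p)$ vanishes for
\begin{equation}\label{eq:profile}
\bar\rho(x)=\bigg[\frac{\lambda}{\sigma^2}\Big(\frac{R^q}{|x|^q}-1\Big)\bigg]_+^{\frac1{p-1}} .
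\end{equation}
This function behaves like $|x|^{-2/p}$ at the origin, so it is integrable exactly when $pd>2$. It then has mass one for
\begin{equation}\label{eq:R}
R=\Big(\frac{\sigma^2}{\lambda}\Big)^{1/n}J^{-1/d},\qquad J=\int_{|y|<1}\big(|y|^{-q}-1\big)^{\frac1{p-1}}dy .
\end{equation}
For instance $R=\sigma/\sqrt{\pi\lambda}$ when $d=p=2$. The condition $pd>2$ holds for all $p>1$ if $d\ge2$.

We show that the length $R$ governs every solution. Let $pd>2$, and let $\lambda,\sigma>0$ be arbitrary. There are constants $\kappa\in(0,1]$ and $K$, depending only on $d$ and $p$, for which the following hold.

\begin{enumerate}
\item \emph{Consensus never occurs.} For every $f$ and $\alpha$, and every $r<\kappa R$, the support of $\rho_t$ eventually lies in the ball of radius $KR$ about the center of mass and contains the ball of radius $r$ (Theorems~\ref{thm:exist}, \ref{thm:spread} and \ref{thm:cover}).

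\item \emph{The swarm finds the global minimizer.} Let $f$ be continuous and coercive with a unique minimizer, and set
\[
D(f)=\sup\big\{\dist(z,\{f<v\})\,:\ v>\underline f,\ z\in\conv\{f\le v\}\big\}.
\]
If $D(f)<\kappa R$ and $\alpha$ is large, then $m_t$ enters and never leaves a neighborhood of $x_*$ that shrinks to $x_*$ as $\alpha\to\infty$. For bounded perturbations of convex functions with superlinear power growth, one value of $\alpha$ works for all initial data, and the travel time is linear in the initial distance (Theorem~\ref{thm:main}). If in addition $\alpha$ increases to infinity with time, at any rate, then $m_t\to x_*$ and $\rho_t\to\bar\rho(\cdot-x_*)$ (Corollary~\ref{cor:exact}).

\item \emph{The criterion is asymptotically sharp.} It is false with any constant larger than $1$ in place of $\kappa$ (Theorem~\ref{thm:trap}), while $\kappa\ge1-C_p\,d^{-1}\log d$ for $d\ge3$.
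\end{enumerate}

The quantity $D(f)$ involves neither derivatives nor the heights of barriers. It is at most $\sqrt d$ for the Ackley and Rastrigin functions, and the condition $D(f)<\kappa R$ can be met for any finite $D(f)$ by increasing $\sigma$. \emph{To our knowledge, this is the first global convergence theorem for a mean-field CBO model whose support has bounded diameter for all time.} In the remaining case $d=1$, $p\le2$, we show that consensus does occur whenever $m_t$ converges (Theorem~\ref{thm:sub}). The one-dimensional experiment in \cite{CCTT} thus lies exactly on the critical line $pd=2$. The two-dimensional one uses a mollified particle system, and the collapse seen there is not a property of \eqref{eq:main}.

The main difficulty is that the diffusion degenerates at the point $m_t$, whose motion we cannot control uniformly in $\alpha$. We therefore prove estimates that hold for every path $m_t$. In a suitable moving frame the Newtonian potential of $\rho_t$ is monotone in time. We show that it rises at a definite rate even if $m_t$ follows the mass, and deduce a lower bound for the mass of small balls.

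Several tools are classical for the porous medium equation: the rescaling that removes a linear drift \cite{CT}, monotonicity in $H^{-1}$ \cite{Brezis}, and the use of potentials \cite{Pierre}. A similar frame appears for $p=1$ in \cite{Sun}. For constant $m_t$, equation \eqref{eq:main} reduces to an inhomogeneous porous medium equation, and \eqref{eq:profile} corresponds to its singular Barenblatt solution \cite{RV}. We use the quantitative Laplace principle as in \cite{FKR}. Algorithms that minimize over balls of a fixed radius are studied in \cite{CSY,GLRR}, and Theorem~\ref{thm:trap} shows that the $R$-local minimizers of \cite{CSY}, when strict, are traps for \eqref{eq:main} too.

All results concern the mean-field equation and hold for every weak solution. We prove existence when $pd>2$. We do not prove uniqueness for the nonlocal problem, nor that $m_t$ has a limit when $\alpha$ is constant. Section~\ref{sec:exist} constructs solutions, Section~\ref{sec:spread} proves the spreading estimates, and Section~\ref{sec:opt} applies them to optimization.

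\section{Existence of Solutions and Finite Propagation}\label{sec:exist}

Throughout, $p>1$, $f$ is continuous, and $\alpha=\alpha_t\ge0$ may be a continuous function of time. \emph{We assume $pd>2$ everywhere except in Section~\ref{sec:sub}.} Balls $B_r(x)$ are closed, $B_r=B_r(0)$, and $\omega_d$ is the area of the unit sphere. We denote by $\chi_\e$ a standard radial mollifier and by $W_1,W_2$ the Wasserstein distances.

Let $\Phi$ be the fundamental solution, $\Delta\Phi=\delta_0$. As a function of the radius it is
\[
\Phi(r)=\frac r2\ \ (d=1),\qquad \Phi(r)=\frac{\log r}{2\pi}\ \ (d=2),\qquad \Phi(r)=-\frac{r^{2-d}}{(d-2)\omega_d}\ \ (d\ge3),
\]
which is increasing and concave. A probability measure $\mu$ is \emph{admissible} if it has compact support and $\inf\Phi*\mu>-\infty$. Bounded densities with compact support are admissible, and so is $\bar\rho$.

A \emph{weak solution} of \eqref{eq:main} is a narrowly continuous curve $(\rho_t)_{t\ge0}$ of probability measures with the following properties. The datum $\rho_0$ is admissible, and $\rho_t$ has a density for almost every $t$. On bounded time intervals the supports are uniformly bounded and $|x-m_t|^2\rho_t^p$ is integrable. The equation holds in the sense of distributions.

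For such a solution $m_t$ is continuous, and the center of mass $E_t=\int x\,d\rho_t$ satisfies
\begin{equation}\label{eq:E}
\dot E_t=\lambda(m_t-E_t).
\end{equation}
We write $\ell_0$ for the diameter of $\supp\rho_0$. The aim of this section is the following theorem.

\begin{theorem}\label{thm:exist}
Every admissible $\rho_0$ is the initial datum of a weak solution of \eqref{eq:main}. There is $K=K(d,p)\ge3$ such that every weak solution satisfies
\begin{equation}\label{eq:supp}
\supp\rho_t\subset B_{r(t)}(E_t),\qquad r(t)=\max\{3e^{-\lambda t}\ell_0,\,KR\}.
\end{equation}
\end{theorem}

\subsection{A moving frame}
Fix a final time $t$ and let $S=\sigma^2/(2\lambda n)$. For $t'\in[0,t]$ put
\begin{equation}\label{eq:frame}
\theta=e^{-\lambda(t-t')},\qquad y=\theta(x-E_{t'}),\qquad s=S\theta^n,\qquad b_s=\theta(m_{t'}-E_{t'}),
\end{equation}
and let $u_s$ be the image of $\rho_{t'}$ under $x\mapsto y$. We call this the \emph{frame at time $t$}. By \eqref{eq:E} the drift cancels. The diffusion term acquires the factor $\frac{\sigma^2}2\theta^n=ds/dt'$. Hence
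\begin{equation}\label{eq:red}
\pa_su=\Delta w,\qquad w=a\,u^p,\qquad a=|y-b_s|^2,
\end{equation}
on $[Se^{-\lambda nt},S]$, and $u_S=\rho_t(E_t+\cdot)$.

We study \eqref{eq:red} on an interval $[s_0,s_1]$ for an arbitrary continuous path $b$, with the same notion of weak solution. The equation is invariant under the dilations $(y,s)\mapsto(\ell y,\ell^ns)$ that preserve mass. Set
\[
P_s=\Phi*u_s,\qquad I(s)=\int P_s\,du_s,\qquad G(s)=\int a\,u_s^{p+1}dy .
\]
Since $w$ has compact support,
\begin{equation}\label{eq:pot}
P_{s'}-P_s=\int_s^{s'}w\,d\tau\quad\text{a.e. in }\R^d,\qquad s\le s'.
\end{equation}
A potential is the pointwise limit of its mollifications, so $P_s(y)$ is nondecreasing in $s$ for every $y$. In particular $u_s$ remains admissible and $I(s)$ is finite. We also record H\"older's inequality in the form
\begin{equation}\label{eq:holder}
\int\psi\,u_s\,dy\le G(s)^{\frac1{p+1}}\Big(\int\psi^{1+\frac1p}\,|y-b_s|^{-\frac2p}dy\Big)^{\frac p{p+1}},\qquad\psi\ge0 .
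\end{equation}
The weight on the right is locally integrable because $pd>2$.

\subsection{The equation with a prescribed consensus point}

\begin{lemma}\label{lem:energy}
Every weak solution of \eqref{eq:red} satisfies
\begin{equation}\label{eq:energy}
2\int_s^{s'}G\,d\tau\le I(s')-I(s),\qquad s\le s'.
\end{equation}
Two weak solutions with the same path $b$ and the same initial datum coincide.
\end{lemma}

\begin{proof}
Replace $\Phi$ by $\Phi*\chi_\e*\chi_\e$ in the definition of $I$. The derivative of the resulting function is $2\int(w*\chi_\e)(u*\chi_\e)\,dy$. The kernels decrease to $\Phi$ as $\e\to0$, so \eqref{eq:energy} follows from monotone convergence and Fatou's lemma.

Given two solutions, let $V_s=\int_{s_0}^s(w-\tilde w)\,d\tau$. Then $\Delta V_s=u_s-\tilde u_s$, and
\[
\frac12\|\nabla V_s*\chi_\e\|_2^2=-\int_{s_0}^s\!\!\int\big((w-\tilde w)*\chi_\e\big)\big((u-\tilde u)*\chi_\e\big)\,dy\,d\tau .
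\]
By \eqref{eq:energy}, $u,\tilde u\in L^{p+1}(a\,dy\,ds)$ and $w,\tilde w\in L^{1+1/p}(a^{-1/p}dy\,ds)$. The weight $|y|^2$ belongs to the Muckenhoupt class $A_{p+1}$ exactly when $2<pd$. The Hardy--Littlewood maximal operator in $y$ is therefore bounded on both of these dual spaces \cite{Muck}, with a norm independent of $b$. The product of the maximal functions dominates the integrand, so the right-hand side tends to $-\iint(w-\tilde w)(u-\tilde u)\le0$. Thus $V_s=0$.
\end{proof}

The next lemma gives existence and finite propagation. It also says that mass of moderate density cannot leave a region quickly.

\begin{lemma}\label{lem:construct}
There is $c_0=c_0(d,p)>0$ with the following property. If $u_{s_0}$ is admissible and
\[
\supp u_{s_0}\subset B_\ell,\qquad |b|\le4\ell,\qquad s_1-s_0\le c_0\ell^n,
\]
then \eqref{eq:red} has a weak solution on $[s_0,s_1]$ with support in $B_{3\ell}$.

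Moreover, let $u$ be any weak solution on an interval $[s_0,s_1]$, let $k>0$, and let $0\le\varphi\in C_c^\infty(\R^d)$. Then for almost every $s$,
\begin{equation}\label{eq:retain}
\int\varphi\,du_{s_1}\ge\frac k2\int_{\{u_s\ge k\}}\varphi\,dy-k^p\int_s^{s_1}\!\!\int\big(a|\Delta\varphi|+2d\varphi\big)\,dy\,d\tau .
\end{equation}
\end{lemma}

\begin{proof}
We may take $\ell=1$ and $s_0=0$. Constants depend only on $d$ and $p$ in Step~1, and may also depend on $u_0$ afterwards.

\step{1} \emph{Approximation and a barrier.} Let $\T$ be the torus $[-10,10)^d$, and let $\zeta$ be a smooth cutoff equal to $1$ on $B_5$ and supported in $B_6$. Choose smooth paths $b^\e\to b$ uniformly, with $|b^\e|\le4$. For small $\e$ we solve on $\T$
\[
\pa_su^\e=\Delta w^\e,\qquad w^\e=a^\e(u^\e)^p,\qquad a^\e=\zeta|y-b^\e_s|^2+1-\zeta+\e,\qquad u^\e_0=u_0*\chi_\e+\e .
\]
The function $w^\e$ satisfies $\pa_sw^\e=p\,a^\e(u^\e)^{p-1}\Delta w^\e+(\pa_sa^\e/a^\e)w^\e$. By the maximum principle it stays between two positive constants depending on $\e$. The problem is thus uniformly parabolic and has a smooth positive solution \cite[Chapter~V]{LSU}.

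Put $Z^\e_s=\int_0^sw^\e d\tau$ and $\Omega=\{y\in\T:|y|\ge3\}$. Then
\[
\Delta Z^\e=u^\e-u_0^\e,\qquad \pa_sZ^\e=a^\e\big(u^\e_0+\Delta Z^\e\big)^p .
\]
Suppose that $Z^\e\le1$ on $\Omega$ up to some time. Since $\|\Delta Z^\e\|_1\le C$, the function $Z^\e$ is within bounded $L^1$ distance of its mean, and hence $\|Z^\e\|_1\le C$. For $|y|>3/2$ we have $u_0^\e=\e$ and $\Delta Z^\e\ge-1$. The sub-mean value inequality gives $Z^\e\le C_1$ for $|y|\ge2$.

For $y_0\in\Omega$ consider, on $B_1(y_0)$, the function
\[
\bar Z=C_1(1+s/c_0)\,|y-y_0|^{\frac{2p}{p-1}}+\e^ps/c_0,\qquad 0\le s\le c_0 .
\]
It satisfies $a^\e(\e+\Delta\bar Z)^p\le C\big(\e^p+|y-y_0|^{2p/(p-1)}\big)$ with $C$ independent of $c_0$. For small $c_0$ this is strictly less than $\pa_s\bar Z$. On the parabolic boundary $\bar Z\ge Z^\e$. At a positive maximum of $Z^\e-\bar Z$ we would have $\pa_sZ^\e\ge\pa_s\bar Z$ and $\Delta Z^\e\le\Delta\bar Z$, which is impossible. So $Z^\e_s(y_0)\le\e^p<1$. By continuity in $s$ we conclude that
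\begin{equation}\label{eq:Zsmall}
Z^\e\le\e^p\ \text{ on }\Omega,\qquad\|Z^\e\|_1\le C,\qquad 0\le s\le s_1 .
\end{equation}

\step{2} \emph{Uniform integrability.} The measure $u_0$ has finite energy, so $u_0^\e$ is bounded in $H^{-1}(\T)$. Therefore
\[
\int_0^{s_1}\!\!\int w^\e u^\e=\int Z^\e_{s_1}u_0^\e-\frac12\|\nabla Z^\e_{s_1}\|_2^2\le C .
\]
Thus $w^\e$ is bounded in $L^{1+1/p}$. Since $a^\e\ge\min\{1,|y-b^\e|^2\}$, the argument of \eqref{eq:holder} shows that $u^\e$ is uniformly integrable on $[0,s_1]\times\T$. The equation shows that $s\mapsto\int\varphi\,u_s^\e$ is equicontinuous for each smooth $\varphi$. Along a subsequence, $u_s^\e$ converges narrowly to some $u_s$, uniformly in $s$.

\step{3} \emph{Strong convergence.} For smooth $H$ let $Q(r)=\int_0^rH'(\xi)\,p\xi^{p-1}d\xi$. Omitting the index $\e$, we have
\begin{equation}\label{eq:renorm}
\pa_sH(u)=\Delta\big(aQ(u)\big)+\big(H'(u)u^p-Q(u)\big)\Delta a-p\,aH''(u)u^{p-1}|\nabla u|^2 .
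\end{equation}
Note that $H'(r)r^p-Q(r)=\int_0^rH''(\xi)\xi^pd\xi$ is bounded if $H''$ has compact support. Take such an $H$ that is convex, with $H(0)=H'(0)=0$ and $H''=1$ on $[0,k]$. Integration of \eqref{eq:renorm} gives
\[
\iint_{\{u^\e\le k\}}a^\e(u^\e)^{p-1}|\nabla u^\e|^2\le C_k .
\]
Now take $H$ with $H'\in C_c^\infty(0,\infty)$. On each closed cylinder that avoids the graph of $b$, the functions $H(u^\e)$ are bounded in $L^2(H^1)$. By \eqref{eq:renorm} their time derivatives are bounded in $L^1(H^{-j})$ for large $j$. The Aubin--Lions--Simon lemma \cite[Corollary~4]{Simon} makes them relatively compact in $L^2$. Using countably many cylinders, and countably many $H$ that separate the points of $[0,\infty]$, we obtain a subsequence along which $u^\e$ converges almost everywhere.

By Step~2, $u^\e\to u$ and $w^\e$ converge in $L^1$. By \eqref{eq:Zsmall} the limits vanish outside $B_3$. Hence $u$ is a weak solution on $\R^d$.

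\step{4} \emph{Proof of \eqref{eq:retain}.} Given $u$ and $\varphi$, choose $\ell$ so large that the hypotheses of the first part hold and $\supp\varphi\subset B_\ell$. By Lemma~\ref{lem:energy}, $u$ is the solution just constructed. Let $H$ be smooth and concave, with $H(r)=r$ for $r\le k/2$ and $H$ constant for $r\ge k$. Then $0\le Q\le k^p$, and \eqref{eq:renorm} gives
\[
\frac d{ds}\int\varphi H(u^\e)\ge-k^p\int\big(a^\e|\Delta\varphi|+2d\varphi\big).
\]
We integrate from $s$ to $s_1$, let $\e\to0$, and use $\frac k2\mathbf 1_{\{r\ge k\}}\le H(r)\le r$.
\end{proof}

\subsection{The nonlocal equation}

\begin{proof}[Proof of Theorem~\ref{thm:exist}]
\step{1} \emph{The support.} In the frame at time $t$, the initial datum is supported in $B_\ell$ with $\ell=\max\{e^{-\lambda t}\ell_0,(S/c_0)^{1/n}\}$. As long as $|b_s|\le4\ell$, Lemmas~\ref{lem:energy} and \ref{lem:construct} give $\supp u_s\subset B_{3\ell}$. But $b_s$ is continuous and lies in the convex hull of $\supp u_s$. Hence $|b_s|\le3\ell$ up to $s=S$. By \eqref{eq:R} the ratio $S/R^n$ depends only on $d$ and $p$, and \eqref{eq:supp} follows with $K=3\max\{1,(S/c_0)^{1/n}/R\}$.

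\step{2} \emph{Existence.} Admissibility is preserved, so it suffices to construct a solution on $[0,1]$ and repeat. We use the variables \eqref{eq:frame} with $t=1$, and $\ell$ as in Step~1. Let $\psi\ge0$ be a smooth cutoff equal to $1$ on $B_{3\ell}$ and supported in $B_{4\ell}$. Regarding $t'$ and $\theta$ as functions of $s$, define
\[
\mathcal B(s,E,\mu)=\frac{\int y\,\psi(y)\,e^{-\alpha_{t'}f(E+y/\theta)}d\mu}{\int\psi(y)\,e^{-\alpha_{t'}f(E+y/\theta)}d\mu}\in B_{4\ell}.
\]
We run the approximation of Lemma~\ref{lem:construct}, dilated by $\ell$, together with the equation $dE^\e/dt'=\lambda b^\e/\theta$, $E^\e_0=E_0$. For $b^\e$ we take the convolution in $s$ of $\mathcal B(s,E^\e,u^\e_s)$, extended to the left by its initial value, with a smooth probability kernel supported in $(\e,2\e)$. Because of this delay, the system can be solved successively on intervals of length $\e$.

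The estimates in Steps~1 and 2 of that lemma use only $|b^\e|\le4\ell$. By \eqref{eq:Zsmall} we also have $\int\psi\,u_s^\e\ge1/2$. So along a subsequence $u^\e_s$ and $E^\e$ converge uniformly in time, and $b^\e_s$ converges uniformly to $b_s=\mathcal B(s,E,u_s)$. Step~3 of the lemma shows that $u$ solves \eqref{eq:red} and is supported where $\psi=1$. Undoing \eqref{eq:frame} gives a weak solution of \eqref{eq:main}, with $m_{t'}=E_{t'}+b_s/\theta=m_f[\rho_{t'}]$.
\end{proof}

\section{Spreading and the Absence of Consensus}\label{sec:spread}

\subsection{Spreading estimate}
The following bound involves neither $f$, nor $\alpha$, nor the initial datum.

\begin{theorem}\label{thm:spread}
There is $\kappa=\kappa(d,p)\in(0,1]$ such that every weak solution of \eqref{eq:main} satisfies, for all $t>0$ and $z\in\R^d$,
\begin{equation}\label{eq:spread}
(\Phi*\rho_t)(z)\ge\Phi(\varrho_t)\quad\text{and}\quad W_1(\rho_t,\delta_z)\ge\varrho_t,\qquad\varrho_t=\kappa R\,(1-e^{-\lambda nt})^{1/n}.
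\end{equation}
For $d\ge3$ one can take $\kappa\ge1-C_p\,d^{-1}\log d$.
\end{theorem}

Together with \eqref{eq:supp}, this excludes narrow convergence to a Dirac mass along any sequence of times tending to infinity. The theorem follows from an estimate for \eqref{eq:red} that is uniform in the path $b$.

\begin{lemma}\label{lem:spread}
There is $c_1=c_1(d,p)>0$ such that every weak solution of \eqref{eq:red} satisfies
\[
\inf P_{s_1}\ge\Phi\big(c_1(s_1-s_0)^{1/n}\big).
\]
For $d\ge3$ one can take $c_1^n=c_p\,(d-2)\,\omega_d^{1-p}$, where $c_p>0$ depends only on $p$.
\end{lemma}

\begin{proof}
We take $s_0=0$. For $d\le2$ we also take $s_1=1$, by scaling, and fix a point $x$.

\smallskip\noindent{\bf\em The case $d=1$.} Let $\varrho=2P_1(x)=\int|x-y|\,du_1$. By monotonicity, $\int|x-y|\,du_s\le\varrho$ for all $s\le1$. So $\varrho>0$ and $u_s(B_{2\varrho}(x))\ge1/2$. Then \eqref{eq:holder} gives $G\ge c\varrho^{2-p}$. Since $I(0)\ge0$ and $I(1)\le\varrho$, inequality \eqref{eq:energy} yields $c\varrho^{2-p}\le\varrho$. This bounds $\varrho$ from below.

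\smallskip\noindent{\bf\em The case $d=2$.} Write $2\pi P_s=F_s-U_s$, where
\[
F_s=\log_+|\cdot|*u_s,\qquad U_s=\log_+\frac1{|\cdot|}*u_s .
\]
By \eqref{eq:holder}, $\sup U_s\le CG(s)^{1/(p+1)}$. From $\log|y-y'|\le\log2+\log_+|y-x|+\log_+|y'-x|$ we get
\[
-\sup U_s\le2\pi I(s)\le\log2+2F_s(x).
\]
Suppose that $2\pi P_1(x)=-M\le-1$. By monotonicity, $U_s(x)\ge M+F_s(x)$ for all $s\le1$. Hence $M+|I(s)|\le CG(s)^{1/(p+1)}$. By \eqref{eq:energy}, the nondecreasing function $I$ satisfies $I'\ge c\,(M+|I|)^{p+1}$ almost everywhere on $[0,1]$. It follows that
\[
c\le\int_\R(M+|\xi|)^{-p-1}d\xi=\frac2pM^{-p},
\]
so $M$ is bounded.

\smallskip\noindent{\bf\em The case $d\ge3$.} Let $U_s=|\cdot|^{2-d}*u_s=-(d-2)\omega_dP_s$, which is positive and nonincreasing in $s$. Assume that $\sup U_s\le M=\varrho^{2-d}$ at some time $s$, and define $L$ by $L^{2-d}=M/4$. For $\tau\in[s,s+h]$ and $x\in\R^d$, we split the integral defining $U_\tau(x)$ into three regions.

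The region $|y-x|\ge L$ contributes at most $M/4$. In the region $|y-b_\tau|\le|y-x|/4$ we have $|y-x|^{2-d}\le\frac14|y-b_\tau|^{2-d}$, so it contributes at most $U_\tau(b_\tau)/4\le M/4$. This is the step that neutralizes the degenerate point. In the remaining region, $u\le(16w)^{1/p}|y-x|^{-2/p}$. Therefore
\[
U_{s+h}(x)\le U_\tau(x)\le\frac M2+\int_{B_L(x)}|y-x|^{q-d}\,(16w_\tau)^{1/p}\,dy .
\]
By \eqref{eq:pot}, $\int_s^{s+h}w\,d\tau\le M/((d-2)\omega_d)$ almost everywhere. Averaging over $\tau$ and applying Jensen's inequality, we obtain
\[
\sup U_{s+h}\le\frac M2+\frac{\omega_dL^q}q\Big(\frac{16M}{(d-2)\omega_dh}\Big)^{1/p}.
\]
The last term is at most $M/4$ if $h\ge64q^{-p}\omega_d^{p-1}(d-2)^{-1}L^n$. Since $L^n=4^{n/(d-2)}\varrho^n$ and $p-1\le n/(d-2)\le3(p-1)$, it is enough to take
\[
h=A\varrho^n,\qquad A=(64/q)^p\,\frac{\omega_d^{p-1}}{d-2}.
\]
After this time the bound $M$ improves to $3M/4$, so we may multiply $\varrho^n$ by $\Lambda=(4/3)^{p-1}$.

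We iterate, starting from $\varrho_0^{2-d}=\sup U_0<\infty$. If exactly $j$ steps are completed by time $s_1$, then $s_1\le A\varrho_0^n\Lambda^{j+1}/(\Lambda-1)$, and the bound holds with $\varrho^n=\Lambda^j\varrho_0^n$. Thus $\varrho^n\ge(1-\Lambda^{-1})s_1/A$, as claimed.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:spread}]
Define $\kappa$ by $\kappa R=c_1S^{1/n}$. The first inequality in \eqref{eq:spread} is Lemma~\ref{lem:spread} in the frame at time $t$. The second follows by Jensen's inequality, because $\Phi$ is increasing and concave in the radius. For constant $f$ the profile $\bar\rho$ is a solution, and $W_1(\bar\rho,\delta_0)\le R$. So $\kappa\le1$.

For $d\ge3$, the inequality $r^{-q}-1\ge q\log(1/r)$ gives
\[
\frac J{\omega_d}\ge\int_0^1\Big(q\log\frac1r\Big)^{\frac1{p-1}}r^{d-1}dr=q^{\frac1{p-1}}\,\Gamma\Big(\frac p{p-1}\Big)\,d^{-\frac p{p-1}} .
\]
Consequently $\kappa^n=c_p\frac{d-2}{2n}(J/\omega_d)^{p-1}\ge c_p'\,d^{-p}$. Taking the $n$-th root completes the proof.
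\end{proof}

\subsection{Mass in small balls}
The Laplace principle requires a lower bound on the mass of small balls. We now show that the swarm has no holes near its center of mass.

\begin{theorem}\label{thm:cover}
Let $0<r_1<\kappa R$ and $N=d(p+1)+\frac{pd+2}{p-1}$. There are $c_*,h>0$, depending only on $d,p,\lambda,\sigma$ and $r_1$, such that every weak solution of \eqref{eq:main} satisfies
\begin{equation}\label{eq:cover}
\supp\rho_t\subset B_{KR}(E_t),\qquad\rho_t(B_r(x))\ge c_*r^N\quad\text{for all }x\in B_{r_1}(E_t),\ 0<r\le1,
\end{equation}
whenever $t\ge T_0:=2h+\lambda^{-1}\log_+(\ell_0/R)$.
\end{theorem}

\begin{proof}
Fix $r_1<r_2<r_3<\kappa R$. Choose $h$ so large that
\[
\xi:=KRe^{-\lambda h}\le\frac{r_2-r_1}2,\qquad\kappa R\,(1-e^{-\lambda nh})^{1/n}\ge r_3 .
\]
Constants below depend only on the parameters listed in the statement. We work in the frame at time $t$ on the interval $[s_1,S]$, where $s_1=Se^{-\lambda nh}$. By \eqref{eq:supp}, both $\supp u_s$ and $b_s$ lie in $B_{KR}$, and $\supp u_{s_1}\subset B_\xi$.

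\step{1} \emph{A flux passes through every point.} On $B_{r_1+\xi}$ we have $P_{s_1}\le\Phi(r_2)$. Theorem~\ref{thm:spread} gives $P_S\ge\Phi(r_3)$. By \eqref{eq:pot},
\[
\int_{s_1}^Sw\,ds\ge\Phi(r_3)-\Phi(r_2)=:2\mu>0\qquad\text{a.e. on }B_{r_1+\xi}.
\]
Since $t\ge2h$, Lemma~\ref{lem:spread} bounds $P_{s_1}$, and hence $I(s_1)$, from below. Also $I(S)\le\Phi(2KR)$. Thus $\int_{s_1}^SG\,ds\le C$ by \eqref{eq:energy}.

\step{2} \emph{The flux requires a set of positive density.} It suffices to treat $r\le\min\{\xi,1\}$. Let $x\in B_{r_1}$ and $B=B_{r/2}(x)$. We have $a\le C_2$ on $B_{r_1+\xi}$. Define $k_0$ by $C_2Sk_0^p=\mu$, and let $\Sigma$ be the subset of $[s_1,S]\times B$ on which $u\ge k_0$. By Step~1 and H\"older's inequality,
\[
\mu|B|\le\iint_\Sigma a\,u^p\le\Big(\int_{s_1}^SG\,ds\Big)^{\frac p{p+1}}\big(C_2|\Sigma|\big)^{\frac1{p+1}} .
\]
So $|\{u_s\ge k_0\}\cap B|\ge c\,r^{d(p+1)}$ for a set of times $s$ of positive measure.

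\step{3} \emph{Some of this mass remains.} Apply \eqref{eq:retain} with $k\le k_0$ and a cutoff $\varphi$ that equals $1$ on $B$ and is supported in $B_r(x)$. This gives
\[
u_S(B_r(x))\ge c\,k\,r^{d(p+1)}-Ck^pr^{d-2}.
\]
The choice $k=c'r^{(pd+2)/(p-1)}$, with $c'$ small, proves \eqref{eq:cover}.
\end{proof}

\subsection{The range $pd\le2$}\label{sec:sub}
In this subsection $d=1$ and $1<p\le2$. We enlarge the class of weak solutions by allowing $\rho_t$ to have a singular part, and read $\rho_t^p$ as the $p$-th power of the density of the absolutely continuous part. Formulas \eqref{eq:pot} and \eqref{eq:energy} remain valid with the same proofs. The next result contrasts with Theorem~\ref{thm:spread} and shows that the threshold $pd=2$ is exact.

\begin{theorem}\label{thm:sub}
Let $d=1$ and $1<p\le2$. If $m_t\to z$ as $t\to\infty$, then $W_1(\rho_t,\delta_z)\to0$.
\end{theorem}

\begin{proof}
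By \eqref{eq:E}, $E_t\to z$. We must show that $Y_t=\int|x-E_t|\,d\rho_t$ tends to zero. In the frame at time $t$, put $\delta_t=\sup_s|b_s|$, so that $\delta_t\to0$. Let $Z=\int w\,ds$, the integral being over the whole interval. By \eqref{eq:pot}, $Z$ is $1$-Lipschitz and $Z(0)=\frac12(Y_t-e^{-\lambda t}Y_0)$. H\"older's inequality in $s$ and \eqref{eq:energy} give
\[
\int Z^{1+\frac1p}\,(|y|+\delta_t)^{-\frac2p}\,dy\le S^{\frac1p}\int G\,ds\le\frac12S^{\frac1p}Y_t .
\]
Suppose that $Y_t\ge\gamma>0$ along a sequence $t\to\infty$. Then eventually $Z\ge Y_t/4$ on $B_{\gamma/8}$. Hence $\int_{B_{\gamma/8}}(|y|+\delta_t)^{-2/p}dy$ stays bounded, which is impossible because $2/p\ge1$.
\end{proof}

\begin{remark}
We do not develop an existence theory in this range, but there are explicit solutions. Let $f$ be even, $b=0$ and $L_s=\beta s^{1/(2n)}$ with $\beta>0$ small. For $s$ bounded away from zero, the density
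\[
\Big[\frac1{2ns}\Big((L_s/|y|)^{1-1/p}-1\Big)\Big]_+^{1/n},
\]
with the remaining mass placed at the origin, solves \eqref{eq:red}. This formula also makes sense for $p>2$, so in dimension one the exclusion of atoms is an essential part of our notion of solution. The construction in Lemma~\ref{lem:construct} selects the solution without atoms. For $d\ge2$, atoms cannot form from admissible data in any case, by \eqref{eq:pot}.
\end{remark}

\section{Large Time Behavior and Global Optimization}\label{sec:opt}

We return to $pd>2$ and make the following assumption, which allows for bounded cost functions.

\begin{assumption}\label{ass}
The function $f$ is continuous and has a unique global minimizer $x_*$. The number $f_\infty=\liminf_{|x|\to\infty}f(x)$ exceeds $\underline f$, and $\conv\{f<f_\infty\}=\R^d$.
\end{assumption}

The conditions on $f_\infty$ hold automatically if $f$ is coercive. For $\underline f<v<f_\infty$ the sets $C_v=\conv\{f\le v\}$ are compact. They shrink to $\{x_*\}$ as $v\downarrow\underline f$, and every bounded set lies in one of them. We define
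\[
D(f)=\sup\big\{\dist(z,\{f<v\})\,:\ \underline f<v<f_\infty,\ z\in C_v\big\}.
\]

\subsection{Convergence to the global minimizer}

\begin{theorem}\label{thm:main}
Let $f$ satisfy Assumption~\ref{ass} and $D(f)<\kappa R$. There is a function $\varepsilon(\alpha)$, depending only on $f,d,p,\lambda,\sigma$ and tending to zero as $\alpha\to\infty$, for which the following hold.
\begin{enumerate}
\item For every $L>0$ there are $\alpha_0$ and $T$ such that every weak solution of \eqref{eq:main} with $\supp\rho_0\subset B_L(x_*)$ and $\alpha_t\ge\alpha_0$ satisfies
\[
|m_t-x_*|\le\varepsilon(\alpha_t)\qquad\text{for all }t\ge T.
\]
\item Suppose in addition that $f-g$ is bounded, where $g$ is convex and
\[
c|x|^\nu-C\le g(x)\le C(1+|x|^\nu)
\]
for some $c,C>0$ and $\nu>1$. Then $\alpha_0$ can be chosen independently of $L$, and $T=O(1+L)$.
\end{enumerate}
If $f$ is H\"older continuous near $x_*$ and grows at least quadratically there, then $\varepsilon(\alpha)=O(\sqrt{\log\alpha/\alpha})$.
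\end{theorem}

\begin{proof}
Choose $D>D(f)$ and $\beta>0$ with $r_1:=D+2\beta<\kappa R$. Let $c_*$ and $T_0$ be given by Theorem~\ref{thm:cover}, with $2L$ in place of $\ell_0$.

\step{1} \emph{The Laplace principle.} Let $t\ge T_0$. Suppose that $f\le v-2\gamma$ on $B_r(x)$, where $x\in B_{r_1}(E_t)$, $r\le1$, $\gamma>0$ and $v<f_\infty$. By \eqref{eq:cover}, the weighted measure $\eta^{\alpha_t}$ gives mass at most $e^{-\alpha_t\gamma}/(c_*r^N)$ to $\{f>v-\gamma\}$. Its conditional mean on the complement lies in $C_{v-\gamma}$, and its support has diameter at most $2KR$. Therefore
\begin{equation}\label{eq:laplace}
\dist(m_t,C_{v-\gamma})\le\frac{2KR}{c_*r^N}\,e^{-\alpha_t\gamma}.
\end{equation}

\step{2} \emph{Descent by one level.} Call a level $v$ \emph{$(r,\gamma)$-good} if every $z\in C_v$ is within distance $D$ of a point $x$ such that $f\le v-2\gamma$ on $B_r(x)$. Let $v$ be such a level, with $r\le1$, and let $\alpha_0$ be so large that
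\begin{equation}\label{eq:alpha0}
\frac{2KR}{c_*r^N}\,e^{-\alpha_0\gamma}\le\frac\beta2 .
\end{equation}
Put $h_1=\lambda^{-1}\log(2KR/\beta)$. We claim that, for $t_1\ge T_0$,
\begin{equation}\label{eq:descent}
\dist(E_{t_1},C_v)\le\beta\quad\Longrightarrow\quad\dist(E_t,C_{v-\gamma})\le\beta\ \text{ for all }t\ge t_1+h_1 .
\end{equation}

As long as $\dist(E_t,C_v)\le2\beta$, Step~1 applies and gives $\dist(m_t,C_{v-\gamma})\le\beta/2$. By \eqref{eq:E},
\[
E_t=e^{-\lambda(t-t_1)}E_{t_1}+\int_{t_1}^t\lambda e^{-\lambda(t-\tau)}m_\tau\,d\tau,
\]
which is a convex combination. The distance to a convex set is a convex function, and $C_{v-\gamma}\subset C_v$. So $\dist(E_t,C_v)\le\beta$ on this time interval, which by continuity is all of $[t_1,\infty)$. Since $|E_{t_1}-m_{t_1}|\le KR$, the same formula now gives
\[
\dist(E_t,C_{v-\gamma})\le KR\,e^{-\lambda(t-t_1)}+\frac\beta2 .
\]
This proves \eqref{eq:descent}.

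\step{3} \emph{Arrival near $x_*$.} By \eqref{eq:E} and \eqref{eq:supp},
\[
|E_{T_0}-x_*|\le7L+\lambda KR\,T_0=O(1+L).
\]
Hence $E_{T_0}\in C_{v_2}$ for a level $v_2<f_\infty$ that depends on $\rho_0$ only through $L$. Fix $v_1>\underline f$ with $C_{v_1}\subset B_\beta(x_*)$. We may assume $v_1\le v_2$.

The set $\{(v,z):v_1\le v\le v_2,\ z\in C_v\}$ is compact by Carath\'eodory's theorem. Because $D>D(f)$, it is covered by the open sets
\[
\Big\{(v,z):\ \max_{B_\gamma(x)}f<v-2\gamma\ \text{ for some $x$ with }|x-z|<D\Big\},\qquad0<\gamma\le1,
\]
which increase as $\gamma$ decreases. So there is one $\gamma$ for which all levels in $[v_1,v_2]$ are $(\gamma,\gamma)$-good. Choose $\alpha_0$ according to \eqref{eq:alpha0}, and apply \eqref{eq:descent} until the level falls below $v_1$. This takes finitely many steps and yields $T$ with $|E_t-x_*|\le2\beta$ for all $t\ge T$.

\step{4} \emph{Accuracy.} For small $\gamma>0$, choose $r_\gamma\in(0,1]$ with $f\le\underline f+\gamma$ on $B_{r_\gamma}(x_*)$. For $t\ge T$ we have $x_*\in B_{r_1}(E_t)$, so \eqref{eq:laplace} applies with $v=\underline f+3\gamma$. Assertion (1) follows with
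\[
\varepsilon(\alpha)=\inf_\gamma\Big(\max_{x\in C_{\underline f+2\gamma}}|x-x_*|+\frac{2KR}{c_*r_\gamma^N}\,e^{-\alpha\gamma}\Big).
\]
Under the last hypothesis of the theorem, $r_\gamma$ can be taken as a power of $\gamma$ and the maximum is $O(\sqrt\gamma)$. Taking for $\gamma$ a large multiple of $\alpha^{-1}\log\alpha$ gives the stated rate.

\step{5} \emph{Uniformity in $L$.} Under the hypothesis of (2), let $|f-g|\le H$ and let $v$ be large. If $z\in C_v$, then $g(z)\le v+H$ by convexity, so $|z|\le C_3v^{1/\nu}$. Also $g\le v/2$ on the ball $B$ of radius $c_3v^{1/\nu}$ about the origin. Put $\vartheta=D/(C_3v^{1/\nu})$. The ball $(1-\vartheta)z+\vartheta B$ has radius $c_3D/C_3$, and its center is within distance $D$ of $z$. On this ball,
\[
f\le(1-\vartheta)(v+H)+\frac{\vartheta v}2+H\le v-\frac{\vartheta v}4,
\]
since $\vartheta v\to\infty$ as $v\to\infty$.

Thus all levels above a fixed $v_3$ are $(r,\,cv^{1-1/\nu})$-good with a fixed $r$. Applying Step~3 to $[v_1,v_3]$, we find one $\alpha_0$ that satisfies \eqref{eq:alpha0} at all levels $v\ge v_1$. Above $v_3$, each application of \eqref{eq:descent} lowers $v^{1/\nu}$ by a fixed amount. Since we may take $v_2=O((1+L)^\nu)$, the number of steps is $O(1+L)$.
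\end{proof}

\begin{remark}
Step~5 works for any $D>0$, so $D(f)$ is finite for every $f$ as in (2). The theorem therefore applies to all such functions once $\sigma^2/\lambda$ is large. By \eqref{eq:E} and \eqref{eq:supp} the speed of the swarm is eventually at most $\lambda KR$, so the linear travel time cannot be improved in general.
\end{remark}

\begin{remark}
The Rastrigin and Ackley functions satisfy $f(x)\ge\phi(|x|)$ for a strictly increasing $\phi$, with equality on $\mathbb Z^d$. Both satisfy Assumption~\ref{ass}, and the former also satisfies (2). If $z\in C_v$, then $\phi(|z|)\le v$. For $z\ne0$, rounding each nonzero coordinate strictly towards zero gives a point of $\{f<v\}$ within distance $\sqrt d$. Hence $D(f)\le\sqrt d$, whatever the amplitude of the oscillations.
\end{remark}

\subsection{Sharpness of the criterion}

\begin{theorem}\label{thm:trap}
Let $f$ be continuous, and let $z$ be its unique minimizer on $B_R(z)$. For all large constant $\alpha$, equation \eqref{eq:main} has a stationary weak solution $\bar\rho(\cdot-z_\alpha)$ with consensus point $z_\alpha$, and $z_\alpha\to z$ as $\alpha\to\infty$. In particular, both parts of Theorem~\ref{thm:main} are false if $\kappa$ is replaced by any number larger than $1$.
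\end{theorem}

\begin{proof}
For small $\delta\le R/4$, the point $z$ is still the unique minimizer on $B_{R+\delta}(z)$. For $x\in B_\delta(z)$, the density $\bar\rho(\cdot-x)$ is supported in that ball and is bounded below on $B_{R/4}(z)$, uniformly in $x$. As in \eqref{eq:laplace}, the continuous map $x\mapsto m_f[\bar\rho(\cdot-x)]$ converges to $z$ uniformly on $B_\delta(z)$ as $\alpha\to\infty$. For large $\alpha$ it has a fixed point $z_\alpha$ by Brouwer's theorem, and this gives the stationary solution.

For the last assertion, let $0<\e<1$, $|z|=1+R+\e$ and
\[
f(x)=\min\big\{|x|^2,\ 1+\e^{-2}|x-z|^2\big\}.
\]
Then $x_*=0$, $f(x)=|x|^2$ for large $|x|$, and $z$ is the unique minimizer on $B_R(z)$. For $v<1$ the sublevel sets are balls. For $v\ge1$, the set $C_v$ lies in the ball of radius $\max\{\sqrt v,\,|z|+\e\sqrt v\}$ about the origin, while $\{f<v\}$ contains the open ball of radius $\sqrt v$. Hence $D(f)\le R+2\e$.
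\end{proof}

\subsection{The limiting profile}
It remains to identify the state that takes the place of consensus.

\begin{theorem}\label{thm:profile}
For every $\e_0>0$ there is $\delta_0>0$, depending only on $\e_0,d,p,\lambda,\sigma$, such that every weak solution of \eqref{eq:main} and every $z\in\R^d$ satisfy
\[
\limsup_{t\to\infty}|m_t-z|\le\delta_0\quad\Longrightarrow\quad\limsup_{t\to\infty}W_2\big(\rho_t,\bar\rho(\cdot-z)\big)\le\e_0 .
\]
\end{theorem}

\begin{proof}
By \eqref{eq:E}, $\limsup|E_t-z|\le\delta_0$. We use the frame at a large time $t$, dilated so that $KR=1$. Let $\bar u_s$, $s>0$, be the self-similar solution of \eqref{eq:red} with $b=0$ that corresponds to $\bar\rho$. Denote its potential by $\bar P_s$, and let $\bar w=|y|^2\bar u^p$.

Fix $s_1\in(0,S)$. By \eqref{eq:supp} and Lemma~\ref{lem:spread}, the following hold on $[s_1,S]$ once $t$ is large:
\[
\supp u_s,\ \supp\bar u_s\subset B_{(s/S)^{1/n}},\qquad P_s,\ \bar P_s\ge\Phi\big(c_1(s/2)^{1/n}\big).
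\]
Moreover $\sup_{[s_1,S]}|b|=O(\delta_0)$. By compactness of the set of probability measures on $B_1$, it suffices to show that $u_S-\bar u_S\to0$ in the sense of distributions as $t\to\infty$ and then $\delta_0\to0$, uniformly over the solutions considered.

\smallskip\noindent{\bf\em The case $d\ge2$.} Fix a small $\tau>0$ and take $s_1<\tau$. Put $\xi=(s_1/S)^{1/n}$ and $\varrho=c_1(\tau/2)^{1/n}$. At time $s_1$ both potentials are at most $\Phi(|y|+\xi)$. At time $\tau$ both are at least $\Phi(\max\{\varrho,|y|-\xi\})$, by monotonicity. The first bound exceeds the second by at most $2\xi\Phi'(\varrho)$. So we can fix $s_1$ small enough that
\begin{equation}\label{eq:order}
P_{s_1}\le\bar P_\tau+\tau,\qquad\bar P_{s_1}\le P_\tau+\tau\qquad\text{on }\R^d .
\end{equation}

Start the approximation of Lemma~\ref{lem:construct} at time $s_1$, and set
\[
P^\e_s=P_{s_1}*\chi_\e+\frac{\e|y|^2}{2d}+Z^\e_s .
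\]
On $B_4$ we have $\Delta P^\e=u^\e>0$ and $\pa_sP^\e=a^\e(\Delta P^\e)^p$. By Lemma~\ref{lem:energy}, $P^\e_S\to P_S$ in $L^1(B_4)$. The functions $P^\e$ are bounded below by $\inf P_{s_1}$. They are bounded above by \eqref{eq:Zsmall} and subharmonicity. Both bounds are uniform in $t$ and $\e$.

Given $\delta>0$, let $g_\delta$ be harmonic in the annulus $\delta<|y|<4$, equal to $1$ on the inner sphere and $0$ on the outer one. If $\delta_0$ and $\e$ are small, then $(1-\tau)|y|^2\le a^\e\le(1+\tau)|y|^2$ in the annulus. So
\[
V=\bar P_{\tau+(1+\tau)(s-s_1)}+2\tau+Cg_\delta
\]
satisfies $\Delta V\ge0$ and $\pa_sV\ge a^\e(\Delta V)^p$ there in the classical sense. By \eqref{eq:order} and \eqref{eq:Zsmall}, $V\ge P^\e$ on the parabolic boundary for small $\e$, with a constant $C$ that depends on $\tau$ but not on $\delta$ or $t$. The maximum principle gives $P^\e\le V$.

In the same way, the approximation started at time $\tau$ lies above the subsolution $\bar P_{s_1+(1-\tau)(s-\tau)}-2\tau-Cg_\delta$. Here we use that $\bar P_s=\Phi$ on $|y|=4$. Letting $\e\to0$, we obtain
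\[
\bar P_{s_1+(1-\tau)(S-\tau)}-2\tau-Cg_\delta\le P_S\le\bar P_{\tau+(1+\tau)(S-s_1)}+2\tau+Cg_\delta
\]
almost everywhere in the annulus. Since $d\ge2$, we have $g_\delta\to0$ away from the origin as $\delta\to0$. Choosing first $\tau$, then $\delta$ and then $\delta_0$ small makes $\|P_S-\bar P_S\|_{L^1(B_4)}$ as small as we wish.

\smallskip\noindent{\bf\em The case $d=1$.} Let $\tilde u=\bar u*\chi_\delta$ and $\tilde w=\bar w*\chi_\delta$, and suppose that $|b|\le\delta$. Let $e(s)$ be half the squared $L^2$ distance between the distribution functions of $u_s$ and $\tilde u_s$. Then $e(s_1)\le(s_1/S)^{1/n}+\delta$. The computation in Lemma~\ref{lem:energy}, together with $(w-a\tilde u^p)(u-\tilde u)\ge0$, gives
\[
e(S)=e(s_1)-\int_{s_1}^S\!\!\int(w-\tilde w)(u-\tilde u)\le e(s_1)+\int_{s_1}^S\!\!\int|\tilde w-a\tilde u^p|\,(u+\tilde u).
\]
We have $\tilde u\le C(|y|+\delta)^{-2/p}$. Hence $\tilde w-a\tilde u^p$ is bounded uniformly in $\delta$, and it tends to zero uniformly away from $y=0$. The functions $\tilde u$ are uniformly integrable, and so are the functions $u$, by \eqref{eq:holder} and \eqref{eq:energy}. The last integral therefore tends to zero with $\delta$. Choosing first $s_1$, then $\delta$ and then $\delta_0$ small finishes the proof.
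\end{proof}

Combining Theorems~\ref{thm:main} and \ref{thm:profile}, we arrive at the following description of the dynamics.

\begin{corollary}\label{cor:exact}
In the setting of Theorem~\ref{thm:main}(1), for constant $\alpha\ge\alpha_0$ the quantity
\[
\limsup_{t\to\infty}W_2\big(\rho_t,\bar\rho(\cdot-x_*)\big)
\]
tends to zero as $\alpha\to\infty$. If $\alpha_t\ge\alpha_0$ and $\alpha_t\to\infty$, at any rate, then
\[
m_t\to x_*,\qquad E_t\to x_*,\qquad W_2\big(\rho_t,\bar\rho(\cdot-x_*)\big)\to0\qquad\text{as }t\to\infty .
\]
In the setting of Theorem~\ref{thm:main}(2), this holds for every admissible initial datum.
\end{corollary}

\end{document}
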